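\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PY}{\mathbb{P}_{\mathbf Y}}
\newcommand{\EY}{\mathbb{E}_{\mathbf Y}}
\newcommand{\Yb}{\overline{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\cvl}{\xrightarrow[n\to\infty]{\mathcal L}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{On the joint law of the false positives in model-free screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The screening rule of Dedecker, Taupin and Tocquet controls the expected proportion of false positives for any number of explanatory variables. We study the law of the set of false positives itself. All the scores are computed from the same $n$ responses, so they are dependent even when the null variables are independent of each other and of the response $Y$. We determine how many null variables it takes for this dependence to become visible. Outside explicit exceptional cases, the critical number is $n$ for binary variables with $\P(Y=1)$ rational, $n^2$ for binary variables with $\P(Y=1)$ irrational, $n^3$ when the response or the null variables are continuous, and $n^4$ when the null variables are continuous and $Y$ is a fair coin. In the second case the fluctuations are heavy tailed, and the proof uses Ratner's classification of joinings of the horocycle flow.
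\end{abstract}

\tableofcontents

\section{Introduction, objectives and notations}

Consider a response $Y$, explanatory variables $X^{(1)},\ldots,X^{(p)}$, and a sample of $n$ independent copies of this vector. Denote by $\mathcal M^*$ the set of indices $j$ such that $X^{(j)}$ and $Y$ are correlated. The other $p_0=|{\mathcal M^*}^c|$ variables will be called null. The score of a variable $X$ is its least squares slope, studentized as in White \cite{W}:
\begin{equation}\label{score}
T=\frac{\sum_{i=1}^n (X_i-\overline X)(Y_i-\Yb)}{\sqrt{nB_n}},\qquad
B_n=\frac1n\sum_{i=1}^n (X_i-\overline X)^2\,\hat\eps_i^{\,2},
\end{equation}
where the $\hat\eps_i$'s are the residuals of the regression of $Y$ on $(1,X)$. We set $T=0$ when this ratio is undefined. Given $q\in(0,1)$, Dedecker, Taupin and Tocquet \cite{DTT} study the rule
$$
\widehat{\mathcal M}=\{j\,;\,|T_j|\ge\gamma\},\qquad \gamma=\Phi^{-1}(1-q/2),
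$$
where $T_j$ is the score of $X^{(j)}$. Let $\FP=|\widehat{\mathcal M}\cap{\mathcal M^*}^c|$ be the number of false positives. They prove that $\E(\FP/p_0)=q+O(n^{-1/2}\log n)$ under moments of order 12. They stress that $p$ is unrestricted, and that the variables may be of any type.

A user of the rule observes one set $\widehat{\mathcal M}$, and not an average. We therefore ask whether the \emph{law} of the false positives is equally insensitive to $p$ and to the type of the variables. We consider the most favourable situation:
\begin{quote}
(H)\quad The null variables are independent copies of a variable $X$, and they are globally independent of $Y$. The laws of $X$ and $Y$ are fixed and non-degenerate, with moments of all orders.
\end{quote}
One might expect the null variables to be selected by independent coin tosses. This is only true conditionally on $\mathbf Y=(Y_1,\ldots,Y_n)$, and the coin then has the random bias
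$$
Q_n=\P\big(|T|\ge\gamma\,\big|\,\mathbf Y\big),
$$
which we call the conditional level. Our objective is to find the exact size of its fluctuations. This gives the critical value of $p_0$, below which the false positives are close in total variation to independent coin tosses, and from which on they are not. Apart from exceptional cases described in the statements, the answer is as follows.

\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Variables & Fluctuations of $Q_n$ & Critical $p_0$\\ \hline
$X,Y$ binary, $\P(Y=1)$ rational & $n^{-1/2}$, oscillating & $n$\\
$X,Y$ binary, $\P(Y=1)$ irrational & $n^{-1}$, heavy tailed & $n^2$\\
$X$ or $Y$ has a density & $n^{-3/2}$, Gaussian & $n^3$\\
$X$ has a density, $Y$ is a fair coin & $n^{-2}$, chi-square & $n^4$\\ \hline
\end{tabular}
\end{center}

The variability of the number of false positives has been studied by Owen \cite{Owen}, Efron \cite{Efron} and Delattre and Roquain \cite{DR}. There it is caused by correlations between the tested variables, which are absent under (H). Fan, Hall and Yao \cite{FHY} ask how many tests can be calibrated simultaneously, which is a question about small marginal levels. To our knowledge, the effect of the common response alone has not been quantified.

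Since $Q_n$ concerns a sum with random weights, the closest probabilistic works are those of Klartag and Sodin \cite{KS} and Bobkov \cite{Bob}, on normal and Edgeworth approximations of sums with typical weights. They do not treat studentized statistics. For binary variables, conditioning on $\mathbf Y$ leads to a two-sample problem. Decrouez and Hall \cite{DH} showed that the lattice term of a sum of two means is $o(n^{-1/2})$ when the ratio of the sample sizes has an irrational limit. Here the sample sizes are random, and we need the exact order of this term. G\"otze and van Zwet \cite{GvZ} found a smoothed lattice term for a discrete Student statistic, of the same nature as the one in Proposition \ref{prat}. Describing the error in a central limit theorem by a random lattice is an idea of Dolgopyat and Fernando \cite{DF}, who draw the law of the summands from a fixed smooth density. In our problem the only randomness comes from $\Yb$, which lives in a window of width $n^{-1/2}$. Moreover the two tails of the test give two lattices, whose contributions could cancel.

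Section \ref{sec2} contains the results on $Q_n$, and Section \ref{sec3} their consequences for screening. In Section \ref{sec4} we compare one of our formulas with the simulations of \cite{DTT}. The proofs are in Section \ref{sec5}.

Assumption (H) is in force throughout, and $q$ is fixed. We write $\Phi$ and $\varphi$ for the standard Gaussian distribution function and density, $\mathcal B(a)$ for the Bernoulli law, $\|x\|$ for the distance from $x$ to $\Z$, and $\PY,\EY$ for conditional probability and expectation given $\mathbf Y$. We set
$$h=n^{-1/2}.$$
The letters $c,C$ denote positive constants that do not depend on $n$.

\section{The conditional level of the studentized slope}\label{sec2}

We begin with a bound which holds for all types of variables.

\begin{Proposition}\label{puniv}
The sequence $\sqrt n\,(Q_n-q)$ is tight.
\end{Proposition}

\subsection{Continuous variables}

Let $\mu_k$ and $\nu_k$ be the moments of order $k$ of the standardized versions of $X$ and $Y$, and let $Y_0$ be the standardized version of $Y$. Define
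$$
K_0=\varphi(\gamma)(\gamma+\mu_4\gamma^3),\quad
K_3=\frac{\varphi(\gamma)}{9}\mu_3^2(\gamma^5+2\gamma^3-3\gamma),\quad
K_4=-\frac{\varphi(\gamma)}{6}\mu_4(\gamma^3-3\gamma),
$$
$$
K=K_0+K_3\nu_3^2+K_4\nu_4,\qquad
\Sigma^2=\Var\Big[K_4\big(Y_0^4-2\nu_4Y_0^2-4\nu_3Y_0\big)+K_3\nu_3\big(2Y_0^3-3\nu_3Y_0^2-6Y_0\big)\Big].
$$

\begin{Proposition}\label{pcont}
Assume that the law of $X$ or the law of $Y$ has a nonzero absolutely continuous component. Then
$$
n^{3/2}\Big(Q_n-q-\frac Kn\Big)\cvl\mathcal N(0,\Sigma^2).
$$
If moreover $Y\sim\mathcal B(1/2)$, there is a constant $K'$ such that
$$
n^{2}\Big(Q_n-q-\frac Kn-\frac{K'}{n^2}\Big)\cvl 4(K_3+K_4)\,\chi^2(1).
$$
\end{Proposition}

Note that $\Sigma>0$ as soon as $\gamma^2\neq3$ and $Y$ takes at least five values. If $Y\sim\mathcal B(b)$ with $b\ne1/2$, then $\Sigma>0$ if and only if $K_3+K_4\neq0$, because $\nu_4=1+\nu_3^2$ for all two-point laws. The condition $K_3+K_4\neq0$ excludes at most two values of $q$. The polynomials in $K_3$ and $K_4$ are those of the classical expansion of Student's statistic (see \cite{Hall}).

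\subsection{Binary variables}

Let now $X\sim\mathcal B(a)$ and $Y\sim\mathcal B(b)$, with $a,b\in(0,1)$. Set
$$
\kappa=2\pi^2a(1-a),\qquad \sigma(y)=\sqrt{a(1-a)y(1-y)},\qquad \omega(y)=\frac{(1-2a)\,\sigma(y)}{2a(1-a)},
$$
and, for $x=\pm\gamma$,
$$
\alpha_x=\Yb+xh\,\omega(\Yb),\qquad
\beta_x=na\Yb+x\sqrt n\,\sigma(\Yb)+\frac{x^2}{2}(1-2a)(1-2\Yb).
$$
To a real number $\alpha$ we attach the lattice of covolume one
$$
\Lambda(\alpha)=\big\{(s,v)=\big(kh,\sqrt n(k\alpha-l)\big)\,;\,(k,l)\in\Z^2\big\}.
$$
With $(k,l)$ the integers that correspond to $(s,v)$, let
$$
D_x=\sum_{\substack{(s,v)\in\Lambda(\alpha_x)\\ 0<s\le1}}\frac{e^{-\kappa v^2}}{\pi s}\,\sin\big(2\pi(k\beta_x-lna)\big),
\qquad
\Theta_x=\sum_{(s,v)\in\Lambda(\alpha_x)}e^{-|s|-\kappa v^2/2}\ \ge1 .
$$
Both results of this subsection rest on the following intermediate lemma.

\begin{Lemma}\label{llat}
Uniformly for $\Yb$ in a compact subset of $(0,1)$,
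$$
n(Q_n-q)=\frac{\varphi(\gamma)}{\sigma(\Yb)}\,(D_{-\gamma}-D_\gamma)+O(\Theta_\gamma+\Theta_{-\gamma}).
$$
\end{Lemma}

The multiples of one lattice vector contribute through the smoothed sawtooth function
$$
F(v,\theta)=\sum_{j\ge1}e^{-\kappa j^2v^2}\,\frac{\sin(2\pi j\theta)}{\pi j},\qquad |F|\le\frac12 .
$$

\begin{Proposition}\label{prat}
Assume that $b=l_0/d$ is rational, in lowest terms. Set $v_x=d\sqrt n(\alpha_x-b)$ and $\theta_x=d\beta_x-l_0na$. Then
\begin{equation}\label{erat}
\sqrt n\,(Q_n-q)=\frac{\varphi(\gamma)}{d\,\sigma(b)}\big[F(v_{-\gamma},\theta_{-\gamma})-F(v_\gamma,\theta_\gamma)\big]+o_{\P}(1).
\end{equation}
If $(a,b)\notin\{\frac14,\frac12,\frac34\}\times\{\frac12\}$, no subsequence of $\sqrt n(Q_n-q)$ converges in probability to a constant.
\end{Proposition}

For irrational $b$ we use the condition
\begin{equation}\label{dio}
\log\big(1/\|kb\|\big)=o(k^2)\quad\text{as }k\to\infty .
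\end{equation}
It holds for every irrational number that is not a Liouville number, and hence for almost every $b$.

\begin{Proposition}\label{pirr}
Assume that $b$ is irrational and satisfies \eqref{dio}. Then, for every $a$ and every $q$, the sequence $n(Q_n-q)$ is tight. Moreover there is $c>0$ such that, for all large $R$,
\begin{equation}\label{tail}
\liminf_{n\to\infty}\P\big(n|Q_n-q|>R\big)\ge\frac cR .
\end{equation}
\end{Proposition}

Thus every subsequential limit law of $n(Q_n-q)$ has an infinite first absolute moment. We do not claim that the whole sequence converges in law. We also do not determine the exact order of the fluctuations for irrational $b$ violating \eqref{dio}, or for discrete pairs that are not binary.

\section{Consequences for the screening rule}\label{sec3}

\subsection{The critical number of null variables}

Let $p_0=p_0(n)\geq 1$. The distance from the selection of null variables to independent coin tosses is
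$$
\Delta_n=\inf_{q'\in[0,1]} d_{TV}\Big(\text{law of }\big(\mathbf 1_{j\in\widehat{\mathcal M}}\big)_{j\notin\mathcal M^*}\,,\ \mathcal B(q')^{\otimes p_0}\Big).
$$
Because of the infimum, $\Delta_n$ is not affected by an error in the mean rate. We say that \emph{the critical number is $n^k$} if, for every sequence $p_0(n)$, we have $\Delta_n\to0$ if and only if $p_0/n^k\to0$.

\begin{Proposition}\label{pcrit}
If $p_0=o(n)$, then $\Delta_n\to0$. Moreover the critical number is
\begin{enumerate}
\item[(i)] $n$, if $X\sim\mathcal B(a)$, $Y\sim\mathcal B(b)$, $b$ is rational and $(a,b)\notin\{\frac14,\frac12,\frac34\}\times\{\frac12\}$;
\item[(ii)] $n^2$, if $X\sim\mathcal B(a)$, $Y\sim\mathcal B(b)$, and $b$ is irrational and satisfies \eqref{dio};
\item[(iii)] $n^3$, if $X$ or $Y$ has an absolutely continuous component and $\Sigma>0$;
\item[(iv)] $n^4$, if $X$ has an absolutely continuous component, $Y\sim\mathcal B(1/2)$ and $K_3+K_4\ne0$.
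\end{enumerate}
\end{Proposition}

\subsection{The realized proportion of false positives}

Since $\FP/p_0=Q_n+O_\P(p_0^{-1/2})$, the limit statements of Propositions \ref{pcont}, \ref{prat} and \ref{pirr} also hold for $\FP/p_0$ when $p_0$ is of larger order than the corresponding power of $n$. Adding null variables then no longer makes the realized proportion more stable. For continuous variables, the transition is explicit.

\begin{Proposition}\label{pclt}
Assume that $X$ or $Y$ has an absolutely continuous component, that $p_0\to\infty$ and that $p_0/n^3\to c_0\in[0,\infty)$. Then
$$
\frac{\FP-p_0(q+K/n)}{\sqrt{p_0}}\cvl\mathcal N\big(0,\,q(1-q)+c_0\Sigma^2\big).
$$
\end{Proposition}

\section{Comparison with published simulations}\label{sec4}

In the simulations of \cite{DTT} the null variables are Gaussian and independent of $Y$. They are correlated with each other, but this does not affect the identity $\EY(\FP/p_0)=Q_n$. For Gaussian $X$ we find $K\simeq1.55+0.025\,\nu_4$ when $q=0.10$, and $K\simeq1.47+0.095\,\nu_4$ when $q=0.15$. For a moderate kurtosis $\nu_4$, this predicts an excess over $q$ of roughly $2/n$. Tables 1 and 2 of \cite{DTT} both report the excesses $0.004$, $0.002$, $0.001$, $0.000$ for $n=500$, $1000$, $2000$, $2500$. The comparison is only indicative, since the simulated responses do not have moments of all orders.

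\section{Proofs}\label{sec5}

\subsection{Known results and preliminary lemmas}

We use freely the inequalities of Berry-Esseen, Rosenthal and Hoeffding for independent variables, and Esseen's smoothing inequality (see \cite{Petrov}). The next statement is Cram\'er's condition for $(W,\ldots,W^4)$; see Bhattacharya and Ghosh \cite{BG}.

\begin{Theorem}\label{tcramer}\textbf{[Cram\'er's condition]}
Let $W$ have a nonzero absolutely continuous component, and let $\delta>0$. The supremum of $|\E e^{iP(W)}|$ over real polynomials $P$ of degree at most $4$ with $|P'(0)|\ge\delta$ is less than $1$.
\end{Theorem}

Let $\mathcal X$ be the space of lattices of covolume one in $\R^2$, with its Haar probability $m_{\mathcal X}$. By Mahler's criterion, the lattices without nonzero vectors shorter than a given $\eps>0$ form a compact set. The horocycle flow is the action of $U_t(s,v)=(s,v+ts)$ on $\mathcal X$. It is ergodic for $m_{\mathcal X}$, and
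\begin{equation}\label{flow}
\Lambda(\alpha+t/n)=U_t\Lambda(\alpha).
\end{equation}

\begin{Theorem}\label{tsiegel}\textbf{[Siegel \cite{Siegel}]}
Under $m_{\mathcal X}$, the mean number of nonzero lattice vectors in a Borel set is its area. For primitive vectors it is $6/\pi^2$ times the area.
\end{Theorem}

\begin{Theorem}\label{tdani}\textbf{[Dani \cite{Dani}]}
A $(U_t)$-invariant probability on $\mathcal X$ that gives no mass to the lattices containing a vector $(0,v)$, $v\ne0$, equals $m_{\mathcal X}$.
\end{Theorem}

\begin{Theorem}\label{tratner}\textbf{[Ratner \cite{Ratner}]}
Consider an ergodic $(U_t\times U_t)$-invariant probability on $\mathcal X^2$ whose two marginals are $m_{\mathcal X}$. Either it is $m_{\mathcal X}\otimes m_{\mathcal X}$, or there are $\lambda>0$ and $t\in\R$ such that it is carried by the pairs $(\Lambda,\Lambda')$ with $\lambda U_t\Lambda\subset\Lambda'$.
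\end{Theorem}

This formulation of the joinings theorem uses the fact that the commensurator of $SL_2(\Z)$ consists of multiples of integer matrices. Note that $\lambda^2$ is an index, hence a positive integer. We also need two elementary lemmas.

\begin{Lemma}\label{lfarey}
An interval of length $\ell$ contains at most $1+4\ell H^2$ reduced fractions with denominator in $[H,2H)$.
\end{Lemma}

Indeed, two such fractions are at least $1/(4H^2)$ apart.

\begin{Lemma}\label{lsine}
If $N\|2\vartheta\|\ge1$ and $\theta\in\R$, then $|\sin 2\pi(\theta+j\vartheta)|\ge1/3$ for at least $N/7$ of the integers $0\le j<N$.
\end{Lemma}

Indeed, $|\sum_j e^{4\pi ij\vartheta}|\le1/(2\|2\vartheta\|)\le N/2$, so that the squared sines have mean at least $1/4$.

Finally, since $|\sin jt|\le j|\sin t|$, there is $v_0\ge1$ such that
\begin{equation}\label{Fbounds}
\frac1{2\pi}e^{-\kappa v^2}|\sin2\pi\theta|\le|F(v,\theta)|\le e^{-\kappa v^2}\qquad\text{for }|v|\ge v_0 .
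\end{equation}

\subsection{Proof of Propositions \ref{pcrit} and \ref{pclt}}

Given $\mathbf Y$, the selection indicators of the null variables are independent with law $\mathcal B(Q_n)$. Since $Q_n\to q$ in probability, we have, when $p_0\to\infty$,
\begin{equation}\label{condclt}
\EY\exp\Big(it\,\frac{\FP-p_0Q_n}{\sqrt{p_0}}\Big)\longrightarrow e^{-q(1-q)t^2/2}\quad\text{in probability}.
\end{equation}
Together with Proposition \ref{pcont}, this proves Proposition \ref{pclt}.

Assume that $n^{k/2}(Q_n-q_n)$ is tight for some deterministic $q_n\to q$. The squared Hellinger distance is subadditive over products, so
$$
\Delta_n\le\E\min\big(1,C\sqrt{p_0}\,|Q_n-q_n|\big),
$$
which tends to $0$ if $p_0=o(n^k)$.

Conversely, assume that $p_0\ge cn^k$ and $\Delta_n\to0$ along a subsequence, and let $q_n'$ attain the infimum in $\Delta_n$. As $\FP/p_0\to q$ in probability, we have $q_n'\to q$. Hence $(\FP-p_0q_n')/\sqrt{p_0}$ converges in law to $\mathcal N(0,q(1-q))$. Comparing with \eqref{condclt}, we get $\E\exp(it\sqrt{p_0}(Q_n-q_n'))\to1$ for all $t$. Thus $n^{k/2}(Q_n-q_n')\to0$ in probability, and a further subsequence of $n^{k/2}(Q_n-q_n)$ converges to a constant.

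The results of Section \ref{sec2} give tightness in every case, and exclude constant limits in cases (i)--(iv). Proposition \ref{pcrit} follows.

\subsection{Proof of Proposition \ref{puniv}}\label{s53}

The score is unchanged by increasing affine maps of $X$ or $Y$. In this subsection and the next one we therefore assume that $X$ and $Y$ are standardized. Let $\Omega_n$ be the event that the empirical moments of $Y$ of order at most $20$ are within $n^{-1/4}$ of their expectations. We work on $\Omega_n$, whose probability tends to $1$.

Let $y_1,\ldots,y_n$ be the responses rescaled to have empirical mean $0$ and empirical variance $1$, and let $\hat\nu_k=n^{-1}\sum_iy_i^k$. Define the vectors of $\R^{12}$
$$
V(X,y)=\big((X^j-\mu_j)y^k\big)_{1\le j\le4,\ 0\le k\le2},\qquad S=(S_{jk})=h\sum_{i=1}^nV(X_i,y_i).
$$
By Rosenthal's inequality, $\EY|S|^6\le C$. Computing \eqref{score} with the $y_i$'s gives $T=S_{11}/\sqrt{B_n}$, where
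$$
B_n=\frac1n\sum_{i=1}^n(X_i-\overline X)^2\big(y_i-\hat\tau(X_i-\overline X)\big)^2,\qquad
\hat\tau=\frac{hS_{11}}{1+hS_{20}-h^2S_{10}^2}.
$$
Hence $B_n$ is a fixed rational function of $hS$, and near the origin
\begin{equation}\label{Bn}
B_n=1+hS_{22}+h^2R+O(|hS|^3),\qquad R=S_{10}^2-2S_{10}S_{12}-2S_{11}S_{31}+\mu_4S_{11}^2 .
\end{equation}
Choose a smooth compactly supported function $\rho$ such that $\sqrt{B_n}=1+\rho(hS)$ when $hS$ is near $0$. For $x=\pm\gamma$, set
$$
G_x=S_{11}-x\rho(hS),\qquad L_x=S_{11}-\tfrac12xhS_{22}.
$$
By Markov's inequality,
\begin{equation}\label{QG}
Q_n=\PY(G_\gamma\ge\gamma)+\PY(G_{-\gamma}\le-\gamma)+O(n^{-3}).
\end{equation}
On $\{|S|\le n^{1/4}\}$, whose complement has conditional probability $O(h)$, we have $|G_x-L_x|\le Ch$. Given $\mathbf Y$, the variable $L_x$ is a sum of independent centered variables, with variance $1+O(h)$ and Lyapunov ratio $O(h)$. The Berry-Esseen inequality gives $|Q_n-q|\le Ch$ on $\Omega_n$.

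\subsection{Proof of Proposition \ref{pcont}}

We establish an Edgeworth expansion for the conditional law of $G_x$. The vector $S$ may have lattice coordinates, so the multivariate theory of \cite{BG} does not apply directly.

\subsubsection*{A bound for products of characteristic functions}

For $\eta\in\R^{12}$, let $\psi(t,\eta;y)=\E\exp\big(it(Xy+\eta\cdot V(X,y))\big)$. We claim that there are $c,\delta>0$ such that
\begin{equation}\label{cr}
\P\big(1-|\psi(t,\eta;Y)|^2\ge c\min(1,t^2)\big)\ge c\qquad\text{for all }t\in\R,\ |\eta|\le\delta .
\end{equation}
Fix a compact set $I\not\ni0$ with $\P(Y\in I)>0$, and take $\delta$ small. For $|t|$ below some $t_1>0$, \eqref{cr} follows from Taylor's formula applied for $y\in I$. Let $|t|\ge t_1$. If $X$ has an absolutely continuous component, we apply Theorem \ref{tcramer} to $X$, for each $y\in I$. If $Y$ has one, we write, with $X'$ an independent copy of $X$,
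$$
\E|\psi(t,\eta;Y)|^2=\E\exp\Big(it\big[(X-X')Y+\eta\cdot(V(X,Y)-V(X',Y))\big]\Big).
$$
With positive probability, $(X,X')$ lies in a fixed compact set disjoint from the diagonal. There the coefficient of $Y$ in the bracket is $X-X'+O(\delta)$. Theorem \ref{tcramer} applied to $Y$ gives $\E|\psi(t,\eta;Y)|^2\le1-c$, and \eqref{cr} follows.

On $\Omega_n$, the function $\sum_i(1-|\psi(t,\eta;Y_i)|^2)$ is $Cn^4$-Lipschitz on $\{|t|\le n^3,|\eta|\le\delta\}$. Apply \eqref{cr} and Hoeffding's inequality at the polynomially many points of a net of mesh $n^{-5}$. With probability tending to $1$, we obtain
\begin{equation}\label{prod}
\prod_{i=1}^n|\psi(t,\eta;Y_i)|\le C\exp\big(-cn\min(1,t^2)\big)\qquad\text{for all }|t|\le n^3,\ |\eta|\le\delta .
\end{equation}
We add this property to the definition of $\Omega_n$.

\subsubsection*{High frequencies}

Let $\log n\le|u|\le n^3$. The function $w\mapsto e^{-iux\rho(w)}-1$ has a fixed compact support, and its derivatives of order $N$ are $O(|u|^N)$. It is therefore equal to $\int g_u(\theta)e^{i\theta\cdot w}d\theta$, with $|g_u(\theta)|\le C_N(1+|\theta|/|u|)^{-N}$ for every $N$. Thus
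$$
\EY e^{iuG_x}=\EY e^{iuS_{11}}+\int g_u(\theta)\,\EY e^{i(uS_{11}+h\theta\cdot S)}\,d\theta .
$$
The region $|\theta|>n^{1/4}|u|$ contributes less than any power of $1/n$. For $|\theta|\le n^{1/4}|u|$, returning from the $y_i$'s to the $Y_i$'s, we can write
$$
uS_{11}+h\theta\cdot S=hu\sum_{i=1}^n\big(X_iY_i+\eta\cdot V(X_i,Y_i)\big),
$$
where $\eta$ depends only on $(u,\theta,\mathbf Y)$ and $|\eta|\le Cn^{-1/4}$. By \eqref{prod} with $t=hu$, we conclude that $\EY e^{iuG_x}$ is uniformly smaller than any power of $1/n$ in this range of $u$.

\subsubsection*{Low frequencies}

Let $|u|\le\log n$. We expand $e^{-iux\rho(hS)}$ to order $4$ in $hS$, with a remainder $O(h^5(1+|u|)^5|S|^5)$. Each resulting term is a derivative of order at most $4$ of the conditional characteristic function of $S$.

A conditional cumulant of $S$ of order $j\ge2$ equals $h^{j-2}$ times a constant times some $\hat\nu_k$. On $\Omega_n$ we have $\max_i|y_i|\le Cn^{1/20}$, so all the factors of $\EY e^{i\theta\cdot S}$ are close to $1$ for $|\theta|\le2\log n$. There, $\log\EY e^{i\theta\cdot S}$ differs from its Taylor polynomial of degree $6$ by $O(h^5(1+|\theta|)^7)$, and the same holds for the derivatives of order at most $4$. Consequently
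$$
\EY e^{iuG_x}=e^{-u^2/2}\Big(1+\sum_{k=1}^4h^kP_k(iu,x;\hat\nu)\Big)+O\big(h^5(\log n)^C\big),
$$
where the $P_k$'s are polynomials in all their arguments and vanish at $u=0$. For $|u|\le h^5$, the remainder is also $O(|u|)$.

Esseen's smoothing inequality, with cutoff $n^3$, now gives the corresponding expansion of the conditional distribution function of $G_x$, with uniform error $O(h^5(\log n)^C)$.

The substitution $(h,S)\to(-h,-S)$ preserves both $hS$ and the formulas for the cumulants, and it changes $G_x$ into $-G_{-x}$. The expansions of the two probabilities in \eqref{QG} are therefore exchanged by $h\to-h$, and the odd powers of $h$ cancel in their sum. We get
\begin{equation}\label{expQ}
Q_n=q+\frac{\Pi_1(\hat\nu)}{n}+\frac{\Pi_2(\hat\nu)}{n^2}+o_\P(n^{-2}),
\end{equation}
where $\Pi_1$ and $\Pi_2$ are polynomials in finitely many $\hat\nu_k$'s.

\subsubsection*{Computation of $\Pi_1$}

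Set $g_1=\mu_3\hat\nu_3$ and $g_2=(\mu_4-1)\hat\nu_4$. By \eqref{Bn},
$$
G_\gamma=L_\gamma-\gamma h^2\big(R/2-S_{22}^2/8\big)+O(|hS|^3).
$$
Up to $O(h^3)$, the conditional cumulants of $L_\gamma$ of orders $2$, $3$ and $4$ are
$$
1-\gamma hg_1+\tfrac14\gamma^2h^2g_2,\qquad hg_1-\tfrac32\gamma h^2g_2,\qquad h^2(\mu_4-3)\hat\nu_4 .
$$
Let $H_3=\gamma^3-3\gamma$ and $H_5=\gamma^5-10\gamma^3+15\gamma$. Standardizing $L_\gamma$ and using the usual Edgeworth polynomials, we find that $L_\gamma$ contributes to the coefficient of $h^2\varphi(\gamma)$ in $\PY(G_\gamma\ge\gamma)$ the quantity
\begin{equation}\label{c1}
-\frac{\gamma^3(3g_1^2-g_2)}8+\frac{\gamma^5g_1^2}8+\frac{\gamma(\gamma^2-1)(g_1^2-g_2)}4-\frac{\gamma^2g_1^2H_3}{12}+\frac{(\mu_4-3)\hat\nu_4H_3}{24}+\frac{g_1^2H_5}{72}.
\end{equation}
The quadratic term contributes $-\gamma$ times the mean of $R/2-S_{22}^2/8$ given $S_{11}=\gamma$, computed for a Gaussian vector with the conditional covariance of $S$. For this vector, $R$ has conditional mean $1-2-2\mu_4\gamma^2+\mu_4\gamma^2$, and $S_{22}^2$ has conditional mean $g_2-g_1^2+g_1^2\gamma^2$. The second contribution is thus
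\begin{equation}\label{c2}
\frac{\gamma(1+\mu_4\gamma^2)}2+\frac{\gamma(g_2-g_1^2+g_1^2\gamma^2)}8 .
\end{equation}
The sum of \eqref{c1} and \eqref{c2} is $\frac12(\gamma+\mu_4\gamma^3)-\frac1{12}\mu_4\hat\nu_4H_3+\frac1{18}g_1^2(\gamma^5+2\gamma^3-3\gamma)$. Multiplying by $2\varphi(\gamma)$, we obtain
$$
\Pi_1(\hat\nu)=K_0+K_3\hat\nu_3^2+K_4\hat\nu_4 .
$$

\subsubsection*{End of the proof}

Up to additive constants, the influence functions of $\hat\nu_3$ and $\hat\nu_4$ are $Y^3-\frac32\nu_3Y^2-3Y$ and $Y^4-2\nu_4Y^2-4\nu_3Y$. The first assertion follows from \eqref{expQ} and the delta method. For a fair coin, $\hat\nu_4=1+\hat\nu_3^2$ and $n\hat\nu_3^2$ converges in law to $4\chi^2(1)$. This gives the second assertion, with $K'=\Pi_2(\nu)$.

\subsection{Proof of Lemma \ref{llat}}

Let $N_1=\sum_iX_i$ and $N_{11}=\sum_iX_iY_i$, and set $z=h(N_1-na)$ and $u=h(N_{11}-\Yb N_1)$. The fitted values of the regression are the means of $Y$ in the two groups defined by $X$. Hence $T=u/\sqrt{B_n}$ where, with $\overline X=a+hz$,
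$$
B_n=\overline X(1-\overline X)\Yb(1-\Yb)+(1-2\overline X)(1-2\Yb)\,hu-\Big(\frac{(1-\overline X)^2}{\overline X}+\frac{\overline X^2}{1-\overline X}\Big)h^2u^2 .
$$
In this proof $\sigma=\sigma(\Yb)$ and $\omega=\omega(\Yb)$. Up to exponentially small errors, we may restrict all sums to $|z|,|u|\le\delta\sqrt n$, with $\delta$ small. There $T$ increases with $u$, and takes the value $x$ at
$$
u_x(z)=x\sigma+h\Big(x\omega z+\frac{x^2}2(1-2a)(1-2\Yb)\Big)+O\big(h^2(1+z^2)\big).
$$
So $T\le x$ if and only if $N_{11}\le A_x(N_1)$, where
\begin{equation}\label{Ax}
A_x(N_1)=\Yb N_1+\sqrt n\,u_x(z)=\beta_x+\alpha_x(N_1-na)+O\big(h(1+z^2)\big).
\end{equation}

\subsubsection*{Reduction to a sawtooth sum}

Given $\mathbf Y$, the variables $N_{11}$ and $N_1-N_{11}$ are independent binomials. By the local Edgeworth expansion of the binomial law, the conditional probability of a value of $(N_1,N_{11})$ is $h^2g(z,u)$, up to errors whose absolute sum is $O(h^2)$. Here
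$$
g(z,u)=f(z)\,\sigma^{-1}\varphi(u/\sigma)\,\big(1+hP(z,u)\big),
$$
$f$ is the density of $\mathcal N(0,a(1-a))$, and $P$ is an odd cubic polynomial with bounded coefficients.

Let $\Psi(y)=\lfloor y\rfloor-y+1/2$. The Euler-Maclaurin formula gives, for fixed $N_1$,
$$
h\sum_{N_{11}\le A_x(N_1)}g(z,u)=\int_{-\infty}^{u_x(z)}g(z,u)\,du+h\,g(z,u_x(z))\,\Psi(A_x(N_1))+O(h^2e^{-cz^2}).
$$
We expand around $u_x=x\sigma$ outside $\Psi$, multiply by $h$ and sum over $N_1$. The Riemann sums of the smooth terms equal their integrals up to $O(h^2)$. Hence
\begin{equation}\label{saw}
\PY(T\le x)=\Phi(x)+hE(x)+h^2\,\frac{\varphi(x)}{\sigma}\sum_{N_1}f(z)\,\Psi(A_x(N_1))+O(h^2).
\end{equation}
The function $E$ is even, because $P$ is odd and $\int zf(z)dz=0$. It therefore cancels in $Q_n=1-\PY(T<\gamma)+\PY(T\le-\gamma)$. For $\PY(T<x)$, one replaces $\Psi$ by its left-continuous version, to which the estimates below also apply.

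\subsubsection*{Poisson summation}

Let $\Psi_n(y)=\sum_{k\ge1}e^{-k^2h^2}\sin(2\pi ky)/(\pi k)$. This is the convolution of $\Psi$ with a centered Gaussian law whose standard deviation is of order $h$. For all $y$ and $t$, we have $|\Psi(y+t)-\Psi(y)|\le|t|+\mathbf 1_{\|y\|\le|t|}$. With $y=\beta_x+\alpha_x(N_1-na)$, it follows from \eqref{Ax} that
\begin{equation}\label{sawerr}
|\Psi(A_x(N_1))-\Psi_n(y)|\le C(1+z^2)^2\Big(h+\frac1{1+n\|y\|^2}\Big).
\end{equation}
Poisson's formula gives, for every $k\in\Z$,
\begin{equation}\label{poisson}
h\sum_{N_1\in\Z}f(z)\,e^{2\pi iky}=\sum_{l\in\Z}e^{-\kappa n(k\alpha_x-l)^2}\,e^{2\pi i(k\beta_x-lna)} .
\end{equation}
Since $|e^{-s^2}-\mathbf 1_{s\le1}|\le Cse^{-s}$ for $s>0$, we get $\sum_{N_1}f(z)\Psi_n(y)=D_x+O(\Theta_x)$.

To sum the errors \eqref{sawerr}, we use $(1+z^2)^2f(z)\le Cf(z/\sqrt2)$ and
$$
\frac{c}{1+n\|y\|^2}\le\sum_{j\in\Z}\frac2{1+4\pi^2n(y-j)^2}=h\sum_{k\in\Z}e^{-|k|h}e^{2\pi iky}.
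$$
We then apply \eqref{poisson} to $f(\cdot/\sqrt2)$, which replaces $\kappa$ by $2\kappa$. The errors contribute $O(\Theta_x)$. So the sum in \eqref{saw} is $D_x+O(\Theta_x)$, and the lemma is proved.

\subsection{Proof of Proposition \ref{prat}}\label{s56}

From now on we write
$$
m=n\Yb,\qquad \zeta=\sqrt n(\Yb-b),\qquad a_n=a+\gamma h\,\sigma'(b).
$$
Note that $\sigma'(b)\neq0$ unless $b=1/2$. Every value of $m$ has probability at most $Ch$, and at least $c_Bh$ if $|\zeta|\le B$ and $n$ is large. In that range, $\alpha_x$ increases by $(1+O(h))/n$ when $m$ increases by $1$.

Fix $B$ and $k\ge1$. As $m$ ranges over $\{|\zeta|\le B\}$, the number $k\alpha_x$ moves by steps of at least $k/(2n)$ in an interval of length $O(kh)$. Hence
$$
\E\Big[\mathbf 1_{|\zeta|\le B}\sum_{l\in\Z}e^{-\kappa n(k\alpha_x-l)^2/2}\Big]\le C_B(1+kh)\Big(h+\frac1k\Big).
$$
It follows that $\Theta_x=O_\P(\log n)$. It also follows that, on $\{|\zeta|\le B\}$, the terms of $hD_x$ with $k>J$ have total $L^1$ norm at most $C_B/J$.

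Among the terms with $k\le J$, those with $l/k\neq b$ tend to $0$. The others correspond to $(k,l)=j(d,l_0)$, and they are the first terms of the series $F(v_x,\theta_x)/d$. The tail of this series is small in probability for large $J$, because $v_x=d(\zeta+x\omega(b))+o_\P(1)$ has a continuous limit law. Lemma \ref{llat} now gives \eqref{erat}.

Let $W_n$ be the bracket in \eqref{erat}. By \eqref{Fbounds}, $W_n$ is small when $|\zeta|$ is large, which happens with probability bounded away from $0$. So $0$ is the only possible constant limit along a subsequence, and it remains to exclude it.

For bounded $\zeta$, we have $\theta_\gamma=\theta^{(n)}+m\,d\,a_n+o(1)$, where $\theta^{(n)}$ is deterministic. Unless $b=1/2$ and $4a\in\Z$, there is $\delta>0$ such that $\|2da_n\|\ge\delta h$ for large $n$. Let $I$ be any fixed interval of length $2/\delta$. By Lemma \ref{lsine}, the event
$$
\{\zeta\in I,\ |\sin2\pi\theta_\gamma|\ge1/4\}
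$$
has probability bounded away from $0$. If $I$ is far enough from the origin, \eqref{Fbounds} gives $|F(v_\gamma,\theta_\gamma)|\ge e^{-\kappa v_\gamma^2}/(8\pi)$ on this event.

If $a=1/2$, then $v_{-\gamma}=v_\gamma$ and $\theta_{-\gamma}+\theta_\gamma\in\Z$, so that $W_n=-2F(v_\gamma,\theta_\gamma)$. If $a\ne1/2$, then $\omega(b)\neq0$ and $v_{-\gamma}^2-v_\gamma^2=-4d^2\gamma\,\omega(b)\zeta+o(1)$. We can then place $I$ so that $|F(v_{-\gamma},\theta_{-\gamma})|\le e^{-\kappa v_\gamma^2}/(16\pi)$. In both cases $|W_n|\ge c$ with probability at least $c$ for all large $n$, which completes the proof.

\subsection{Proof of Proposition \ref{pirr}}

Large terms in $D_x$ come from lattice vectors in the set
$$
\mathcal C_\eps=\{(s,v)\,;\,0<s\le\eps,\ \kappa v^2\le3\log(1/s)\},\qquad 0<\eps<1/2 .
$$
We use two lemmas, proved in Subsections \ref{s58} and \ref{s59}. In both, $b$ satisfies \eqref{dio}, $B\ge1$ is fixed, and $\alpha$ is uniformly distributed on $I_n=[b-Bh,b+Bh]$.

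\begin{Lemma}\label{lcusp}
We have $\limsup_{n}\P\big(\Lambda(\alpha)\cap\mathcal C_\eps\ne\emptyset\big)\le C\eps\sqrt{\log(1/\eps)}$.
\end{Lemma}

\begin{Lemma}\label{lequi}
For every $w\ne0$, the pair $\big(\Lambda(\alpha),\Lambda(\alpha+wh)\big)$ converges in law to $m_{\mathcal X}\otimes m_{\mathcal X}$.
\end{Lemma}

Let $\xi$ be uniform on $[0,1]$ and independent of the data, and set $\Lambda_\pm=\Lambda\big(\Yb+\xi/n\pm\gamma h\omega(b)\big)$. The variable $\Yb+\xi/n$ has a density bounded by $C\sqrt n$. On an event where $\zeta$ is bounded, upper bounds given by the two lemmas therefore hold for $(\Lambda_+,\Lambda_-)$, up to a constant factor. By \eqref{flow},
\begin{equation}\label{shear}
\Lambda(\alpha_{\pm\gamma})=U_{t_\pm}\Lambda_\pm\quad\text{with}\quad|t_\pm|\le C(1+|\zeta|).
\end{equation}

\subsubsection*{Tightness}

Suppose that $|\zeta|\le B$, that $\eps$ is small in terms of $B$, and that $\Lambda_\pm$ avoids $\mathcal C_\eps$. By \eqref{shear},
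\begin{equation}\label{good}
e^{-\kappa v^2/2}\le s\qquad\text{for all }(s,v)\in\Lambda(\alpha_{\pm\gamma})\text{ with }0<s\le\eps .
\end{equation}
Nonzero vectors with $s=0$ have length at least $\sqrt n$. So all nonzero vectors of $\Lambda(\alpha_{\pm\gamma})$ have length at least $\eps$, and
\begin{equation}\label{Dbound}
\Theta_{\pm\gamma}\le C\eps^{-2},\qquad |D_{\pm\gamma}|\le C\eps^{-1}\Theta_{\pm\gamma}\le C\eps^{-3}.
\end{equation}
Tightness follows from Lemmas \ref{llat} and \ref{lcusp}, by taking first $B$ large and then $\eps$ small.

\subsubsection*{A family of fractions}

We turn to \eqref{tail}. Fix $\delta=\min(1/200,\gamma|\sigma'(b)|)>0$. In what follows $\eps$ is small, $n$ is large in terms of $\eps$, and the constants do not depend on $\eps$.

Let $\mathcal F$ be the set of reduced fractions $l/k\in[b-2h,b+2h]$ with $\eps\le kh\le2\eps$. Their denominators are distinct. A lattice of $\mathcal X$ has at most one primitive vector in the open box $(\eps,2\eps)\times(0,1)$. By Theorem \ref{tsiegel}, it has one with $m_{\mathcal X}$-probability $6\eps/\pi^2$. For $\Lambda(\alpha)$ with $|\alpha-b|\le h$, such a vector comes from a fraction of $\mathcal F$, and each fraction accounts for an interval of values of $\alpha$ of length at most $h^2/\eps$. Since $12/\pi^2>1$, Lemma \ref{lequi} gives
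$$
|\mathcal F|\ge\eps^2\sqrt n .
$$

We discard the fractions with $\|2ka_n\|\le\delta\eps$. Such a $k$ is a multiple of the denominator of a reduced fraction in $[2a_n-\delta h,2a_n+\delta h]$. This interval shrinks to $2a$ and does not contain $2a$, so its least denominator $d_n$ tends to infinity. By Lemma \ref{lfarey}, the number of discarded fractions is at most
$$
\sum_{H=2^jd_n\le2\eps\sqrt n}(1+8\delta hH^2)\,\frac{2\eps\sqrt n}{H}\le\frac{4\eps\sqrt n}{d_n}+64\,\delta\eps^2\sqrt n\le\frac12\eps^2\sqrt n .
$$

For a remaining fraction, consider the consecutive values of $m$ such that
$$
v=\sqrt n(k\alpha_\gamma-l)\in[v_0,v_1],\qquad v_1=v_0+3/\delta .
$$
Each step increases $v$ by $kh(1+O(h))$, so the number of these values is between $1/(\delta\eps)$ and $C/\eps$. They all satisfy $|\zeta|\le B_0:=3+\gamma|\omega(b)|$. Along them, the phase $\theta=k\beta_\gamma-lna$ increases at each step by $ka_n+O(h)$. By Lemma \ref{lsine}, at least one seventh of them satisfy $|\sin2\pi\theta|\ge1/4$.

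Let $\mathcal E$ be the event that $m$ is one of these last values, for one of the remaining fractions. Different fractions give disjoint sets of values, since two vectors of $[\eps,2\eps]\times[v_0,v_1]$ have determinant less than $1$ in absolute value. Therefore
\begin{equation}\label{PE}
\P(\mathcal E)\ge \frac{\eps^2\sqrt n}{2}\cdot\frac1{7\delta\eps}\cdot c_{B_0}h=:c_1\eps .
\end{equation}

\subsubsection*{Study of the term $D_\gamma$}

By Lemma \ref{lcusp}, we can remove from $\mathcal E$ a set of probability at most $c_1\eps/3$, so that $\Lambda_+$ and $\Lambda_-$ avoid $\mathcal C_{\eps^2}$ on the remaining event $\mathcal E'$.

On $\mathcal E'$, the lattice $\Lambda(\alpha_\gamma)$ has a primitive vector $(s,v)\in[\eps,2\eps]\times[v_0,v_1]$. Any lattice vector $(s',v')$ that is not a multiple of it satisfies $|sv'-s'v|\ge1$. In particular all nonzero vectors have length at least $c$, and $\Theta_\gamma\le C$. Moreover such a vector has $|s'|\ge1/(2v_1)$ or $|v'|\ge1/(4\eps)$. This gives $e^{-\kappa v'^2/2}\le Cs'$ when $s'>\eps^2$, and \eqref{good} gives the same bound when $0<s'\le\eps^2$. So these vectors contribute $O(\Theta_\gamma)=O(1)$ to $D_\gamma$.

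The multiples of $(s,v)$ contribute $F(v,\theta)/s+O(1)$. By \eqref{Fbounds},
\begin{equation}\label{Dlarge}
|D_\gamma|\ge c_2/\eps\quad\text{and}\quad\Theta_\gamma\le C\qquad\text{on }\mathcal E'.
\end{equation}

\subsubsection*{Study of the term $D_{-\gamma}$}

If $a=1/2$, then $\alpha_{-\gamma}=\alpha_\gamma$ and the two phases attached to $(k,l)$ add up to the integer $km-ln$. Thus $D_{-\gamma}=-D_\gamma$ and $\Theta_{-\gamma}=\Theta_\gamma$.

If $a\neq1/2$, we apply Lemma \ref{lequi} with $w=-2\gamma\omega(b)\ne0$. Let $\eps_0$ be small. Suppose that $\mathcal E'$ occurs and that $\Lambda_-$ meets $\mathcal C_{\eps_0}$. Then $\Lambda_-$ meets the compact set $\mathcal C_{\eps_0}\cap\{s\ge\eps^2\}$. By \eqref{shear}, $\Lambda_+$ meets the compact set $[\eps,2\eps]\times[v_0-1,v_1+1]$. These two conditions define a closed subset of $\mathcal X^2$. By Lemma \ref{lequi} and Theorem \ref{tsiegel},
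$$
\limsup_{n\to\infty}\P\big(\mathcal E',\ \Lambda_-\cap\mathcal C_{\eps_0}\ne\emptyset\big)\le C\eps\,\mathrm{area}(\mathcal C_{\eps_0}).
$$
We fix $\eps_0$, independently of $\eps$, so that the right-hand side is less than $c_1\eps/3$. On the rest of $\mathcal E'$, \eqref{Dbound} gives $|D_{-\gamma}|+\Theta_{-\gamma}\le C\eps_0^{-3}$.

\subsubsection*{End of the proof}

In both cases, Lemma \ref{llat}, \eqref{PE} and \eqref{Dlarge} show that $n|Q_n-q|\ge c/\eps$ with probability at least $c_1\eps/3$. This holds for every small $\eps$ and all large $n$, which proves \eqref{tail}.

\subsection{Proof of Lemma \ref{lcusp}}\label{s58}

Let $k_n$ be the least denominator of a fraction within $h\log n$ of $b$. Since $b$ is irrational, $k_n\to\infty$. If $k_n\le A\sqrt{\log n}$ along a subsequence, then eventually $\|k_nb\|\le n^{-1/3}$, so that $\log(1/\|k_nb\|)\ge k_n^2/(3A^2)$. This contradicts \eqref{dio}. Hence $k_n/\sqrt{\log n}\to\infty$.

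If $\Lambda(\alpha)$ meets $\mathcal C_\eps$, it does so at a primitive vector. There is then a reduced fraction $l/k$ such that
$$
k\le\eps\sqrt n,\qquad |\alpha-l/k|\le \frac{Ch}{k}\sqrt{\log(\sqrt n/k)} .
$$
For large $n$ this forces $k\ge k_n$, and then $|l/k-b|\le2Bh$. By Lemma \ref{lfarey}, the probability to be bounded is at most
$$
\frac CB\sum_{H=2^jk_n\le\eps\sqrt n}(1+16BhH^2)\,\frac{\sqrt{\log(\sqrt n/H)}}{H}\le C\,\frac{\sqrt{\log n}}{k_n}+C\eps\sqrt{\log(1/\eps)} .
$$

\subsection{Proof of Lemma \ref{lequi}}\label{s59}

We combine Theorem \ref{tratner} with the linearization method of Dani and Margulis \cite{DM}. Pairs of shifted complete horocycles are studied by Blomer and Michel \cite{BM}; here the arc has length of order $h$.

\subsubsection*{Reduction}

For small $\eps$, a lattice $\Lambda(\alpha)$ that avoids $\mathcal C_\eps$ has no nonzero vector shorter than $\eps$. Lemma \ref{lcusp} also applies to $\Lambda(\alpha+wh)$, by enlarging $B$. So the laws of the pairs are tight. Let $\varpi$ be a limit point. By \eqref{flow}, we are averaging along orbit segments of $U_t\times U_t$ of length $2B\sqrt n$. Hence $\varpi$ is invariant.

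Fix $L>0$. The lattices having a nonzero vector in $\{|s|<\eps,|v|<L\}$ form an open set. For small $\eps$ and large $n$, a lattice $\Lambda(\alpha)$ in this set meets $\mathcal C_\eps$. By Lemma \ref{lcusp} and Theorem \ref{tdani}, both marginals of $\varpi$ equal $m_{\mathcal X}$. Since $m_{\mathcal X}$ is ergodic, the same holds for almost every ergodic component of $\varpi$. By Theorem \ref{tratner}, it suffices to prove that $\varpi(\mathcal S)=0$, where $\lambda\ge1$ and $L>0$ are fixed and
$$
\mathcal S=\{(\Lambda,\Lambda')\,;\,\lambda U_t\Lambda\subset\Lambda'\text{ for some }|t|<L\}.
$$

For $\eta,\delta\in(0,1/2)$ and a real $2\times2$ matrix $A$, put
$$
\mathrm d(A)=\max\Big(\frac{|A_{11}-\lambda|}{\delta},\ \frac{|A_{22}-\lambda|}{\delta},\ \frac{|A_{12}|}{\delta},\ \frac{\eta|A_{21}|}{\lambda L}\Big).
$$
Let $\mathcal O$ be the set of pairs such that $A\Lambda\subset\Lambda'$ for some $A$ with $\mathrm d(A)<\eta$. It is open and contains $\mathcal S$.

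Write $\alpha'=\alpha+wh$. We have $\Lambda(\alpha)=g(\alpha)\Z^2$, with $g(\alpha)=\left(\begin{smallmatrix}h&0\\ \alpha\sqrt n&\sqrt n\end{smallmatrix}\right)$. The linear maps sending $\Lambda(\alpha)$ into $\Lambda(\alpha')$ are therefore the matrices
$$
A_M(\alpha)=g(\alpha')Mg(\alpha)^{-1}=
\begin{pmatrix}
M_{11}-M_{12}\alpha& M_{12}/n\\
n\big[P_M(\alpha)+wh(M_{11}-M_{12}\alpha)\big]& M_{22}+M_{12}\alpha'
\end{pmatrix},
$$
where $M$ is an integer matrix and $P_M(\alpha)=-M_{12}\alpha^2+(M_{11}-M_{22})\alpha+M_{21}$.

\subsubsection*{Two properties of the matrices $A_M$}

(a) \emph{For large $n$, no $M$ satisfies $\mathrm d(A_M(\alpha))<1$ on the whole of $I_n$.}

Suppose that such matrices exist along a subsequence. The lower left entry is a polynomial in $y=\sqrt n(\alpha-b)$ that is bounded on $[-B,B]$, and its coefficient of $y^2$ is $-M_{12}$. So $M_{12}$ is bounded. The diagonal entries and the lower left entry then bound $M_{11}$, $M_{22}$ and $M_{21}$, and we may assume that $M$ does not depend on $n$. The term of order $\sqrt n$ in the lower left entry must vanish:
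$$
P_M'(b)\,y+w(M_{11}-M_{12}b)=0\qquad\text{for all }y\in[-B,B].
$$
As $w\ne0$, we get $M_{11}-M_{12}b=0$. This contradicts $|M_{11}-M_{12}b-\lambda|<\delta$.

\smallskip
(b) \emph{Let $\delta$ be small in terms of $\eps$ and $\eta$, and let $n$ be large. If $\Lambda(\alpha)$ and $\Lambda(\alpha')$ avoid $\mathcal C_\eps$, then at most one $M$ satisfies $\mathrm d(A_M(\alpha))<1$.}

Indeed, $\Lambda(\alpha)$ has a basis of vectors of length at most $C/\eps$. The difference of two such matrices maps this basis to vectors of $\Lambda(\alpha')$ with $|s|\le C\delta/\eps$ and $|v|\le C/(\eta\eps)$. A nonzero vector of this kind has $s\neq0$ and lies, up to sign, in $\mathcal C_\eps$. So the difference is zero.

\subsubsection*{End of the proof}

Consider the connected components of the sets $\{\alpha\in I_n\,;\,\mathrm d(A_M(\alpha))<1\}$, for all $M$. For fixed $n$ there are finitely many of them. Let $J$ be one, associated with $M$. By (a), one of the four polynomials that define $\mathrm d(A_M)$ has modulus $1$ at an endpoint of $J$. Its degree is at most $2$, so Lagrange interpolation gives
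$$
\big|\{\alpha\in J\,;\,\mathrm d(A_M(\alpha))<\eta\}\big|\le C\sqrt\eta\,|J| .
$$
Extract from these intervals a subfamily with the same union that covers each point at most twice.

Suppose that $(\Lambda(\alpha),\Lambda(\alpha'))\in\mathcal O$ and that both lattices avoid $\mathcal C_\eps$. Then $\alpha$ belongs to an interval $J$ of the subfamily. By (b), the matrix $M$ associated with $J$ satisfies $\mathrm d(A_M(\alpha))<\eta$. These values of $\alpha$ thus have probability at most $2C\sqrt\eta$. With Lemma \ref{lcusp}, we conclude that
$$
\varpi(\mathcal S)\le\varpi(\mathcal O)\le C\sqrt\eta+C\eps\sqrt{\log(1/\eps)} .
$$
Since $\eta$ and $\eps$ are arbitrarily small, $\varpi(\mathcal S)=0$, and the lemma is proved.

\end{document}
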